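# EXACT WORST-CASE BOUNDS FOR DETERMINISTIC MULTIPLIER METHODS WITH BOUNDED PENALTIES IN NONCONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the quadratic augmented Lagrangian of a nonconvex program closes the duality gap at a known penalty level $\bar r$, with a multiplier lying within distance $D$ of a given estimate. We determine what a deterministic method can guarantee by solving $N$ penalized subproblems globally, if it may use any penalty functions whose curvature does not exceed that of $r|u|^2$, where $r>\bar r$. With more than $N$ constraints, the best guaranteed constraint residual is exactly $D/((r-\bar r)\sqrt N)$, against $O(N^{-2})$ for convex programs. If moreover the perturbation function has curvature at most $K$, the best guaranteed multiplier error is exactly $D((K+\bar r)/(K+r))^N$. It is attained by the Hestenes–Powell iteration with a shortened step, which therefore cannot be accelerated. Exact bounds on the residual and the dual gap are also found for every prescribed nondecreasing sequence of penalty bounds. The lower bounds hold for $C^\infty$ objectives and linear constraints, under the second order sufficiency conditions.

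**1. Introduction.** Consider the program

$$\text{(P)}\qquad \text{minimize } f_0(x)\ \text{ subject to } x\in S,\ f(x)\le 0,$$

where $S\subset\mathbb R^n$, $f=(f_1,\dots,f_m)$, and no convexity is assumed. Its perturbation function is $p(u)=\inf\{f_0(x)\mid x\in S,\ f(x)\le u\}$. Its augmented Lagrangian and dual function are

$$L(x,y,r)=f_0(x)+\inf_{u\ge f(x)}\{y\cdot u+r|u|^2\},\tag{1.1}$$

$$g(y,r)=\inf_{x\in S}L(x,y,r)=\inf_u\{p(u)+y\cdot u+r|u|^2\}.\tag{1.2}$$

The relation $g(\bar y,\bar r)=\inf(\mathrm P)$ thus means that

$$p(u)\ge p(0)-\bar y\cdot u-\bar r|u|^2\quad\text{for all }u.\tag{1.3}$$

Under a quadratic growth condition, Rockafellar [17, Thm. 5] proved that such a pair $(\bar y,\bar r)$ exists exactly when (P) is *stable of degree* 2, that is, when $p$ has a local $C^2$ minorant touching it at $0$. He verified this stability for solutions that are unique in a strong sense and satisfy the second order sufficiency conditions [17, Thm. 6]. He inferred that such problems can be solved by successive penalized minimizations in which $r$ remains bounded. Our purpose is to find out how many minimizations are needed.

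For convex programs, relation (2.9) of [17] is an equation. It makes the gradient of $g(\cdot,r)$ Lipschitz continuous, so that accelerated gradient methods apply. Without convexity $g$ is still concave, but the relation is only an inequality. One might hope to recover the convex rates by a better multiplier update, by varying $r$ below its bound, or by replacing the quadratic with another smooth function, as the definition of stability suggests. We show that all of these fail in the worst case.

Let a deterministic method know $\bar r$ and a vector within distance $D$ of $\bar y$. Let it solve $N$ subproblems globally, using arbitrary penalty functions of curvature at most $r$ (see §2), and put $\delta=r-\bar r>0$. In the last two rows below, $p$ is also assumed to have curvature at most $K$, and $\kappa=(K+r)/\delta$.

| Quantity | Attainable for convex programs | Best guarantee without convexity |
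|---|---|---|
| Dual gap, $m>N$ | $O(D^2/(\delta N^2))$ | $D^2/(4\delta N)$ |
| Residual, $m>N$ | $O(D/(\delta N^2))$ | $D/(\delta\sqrt N)$ |
| Multiplier error, $m>N$ | $O(\sqrt\kappa\,(1-1/\sqrt\kappa)^{N/2}D)$ | $(1-1/\kappa)^ND$ |
| Subproblems for multiplier error $\varepsilon\le D/\kappa$, any $m$, $\kappa\ge40$ | $O(\sqrt\kappa\log(D/\varepsilon))$ | $\Theta(\min\{m,\kappa\}\log(D/\varepsilon))$ |

The middle column follows from [9], [11], [14]. The last column is proved in Corollary 5.1 and Theorems 3 and 4. The case $\bar r=0$ is included, so acceleration is lost even when the *ordinary* Lagrangian has no duality gap. In that case the third row is attained by the unmodified method of Hestenes [10] and Powell [16].

Theorem 5 gives the exact gap and residual for every prescribed nondecreasing sequence of penalty bounds. It shows that a little acceleration does survive. If the sum of the excess penalties is fixed, distributing it in the best way over $N$ subproblems improves the gap by a factor of order $\log N$ (Corollary 5.2).

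Local linear convergence of multiplier methods is classical [1], and the shortened step used below appears in Rockafellar's local theory [18]. Dolgopolik [2] relates global convergence to duality. Bounds such as those of Li, Deng, Hu and Cui [12] concern stationary points and particular first order schemes. Our lower bounds use the resisting oracle idea of Nemirovsky and Yudin [13]. Exact bounds for smooth convex minimization are due to Drori [3] and Drori and Taylor [5], and the use of one duality to produce both a method and a worst case is in the spirit of [3], [4].

The closest work is that of Goujaud, Taylor and Dieuleveut [6] on convex functions with a quadratic upper bound. For quadratic penalties with one fixed $r$, the first row of the table is essentially their theorem applied to $-g(\cdot,r)$. Guille-Escuret et al. [8] proved gradient descent optimal under a restricted secant inequality and an error bound. They use a similar sequence of shrinking spheres, but their functions need not be convex, whereas a dual function must be concave. Both papers concern gradient evaluations of a single function. That model does not cover methods which change the penalty function. We handle all such methods at once through the concavity in (3.2) below.

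**2. Subproblems and methods.** A function $h:\mathbb R^m\to\mathbb R$ has *curvature at most* $r$ if $h-r|\cdot|^2$ is concave. For $h$ of class $C^2$ this says that $\nabla^2h\preceq2rI$. The property is preserved by translation and by pointwise infima that are everywhere finite, and the bounds add under sums.

At each point $v$, such a function satisfies $h(v+\xi)\le h(v)+\zeta\cdot\xi+r|\xi|^2$ for some $\zeta$ and all $\xi$. The vector $\zeta$ is unique exactly when $h$ is differentiable at $v$. At a minimizer only $\zeta=0$ is possible, so

$$h(v+\xi)\le h(v)+r|\xi|^2\quad\text{if $v$ minimizes }h.\tag{2.1}$$

The same observation shows that two such functions are both differentiable at any minimizer of their sum.

A *price function* is a function $\pi$ of curvature at most some $r$ which majorizes $y\cdot u-\text{const}$ for some $y\ge0$. It defines the subproblem

$$(\mathrm P_\pi)\qquad\text{minimize } f_0(x)+\pi(u)\ \text{ subject to } x\in S,\ u\ge f(x).$$

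Separate weights for the constraints, matrix penalties and nonconvex penalties are all allowed. The *gap* of the subproblem is

$$\Gamma=\inf(\mathrm P)+\pi(0)-\inf(\mathrm P_\pi)\ge0,$$

and the *residual* of an optimal pair $(x,u)$ is $|u|$.

For $\pi(u)=y\cdot u+r|u|^2$ with $r>0$, we speak of the *quadratic subproblem* $(y,r)$. It amounts to minimizing $L(\cdot,y,r)$, and it has $\Gamma=p(0)-g(y,r)$ and $u_i=\max\{f_i(x),-y_i/(2r)\}$. The residual then measures both infeasibility and failure of complementary slackness. It is the quantity driven to zero in the proof of [17, Thm. 3]. If (1.3) holds, then

$$0\le\Gamma\le(\bar y-y)\cdot u-(r-\bar r)|u|^2.\tag{2.2}$$

Fix $m$, $\bar r\ge0$ and $D>0$. The class $\mathcal P$ consists of the problems (P), each supplied with an estimate $\hat y$, such that:

(a) $p(0)$ is finite, and (1.3) holds for some $\bar y$ with $|\bar y-\hat y|\le D$;

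(b) $L(\cdot,y,r)$ attains its minimum whenever $r>\bar r$.

For $K>0$, the subclass $\mathcal P_K$ requires in addition that $p$ be finite and have curvature at most $K$. Then $\bar y=-\nabla p(0)$ is unique. This additional requirement is met, for instance, if $S=\mathbb R^n$, the map $f$ is affine with a matrix of full row rank and least singular value $\varsigma$, and $\nabla^2f_0\preceq2K\varsigma^2I$.

The *report* on a subproblem consists of its optimal value, all its optimal pairs, and the germs of $S,f_0,f$ at the optimal points $x$. A *method with caps* $r_1,\dots,r_N$ is any deterministic rule which, from $\hat y$ and the first $k-1$ reports, selects a price function $\pi_k$ of curvature at most $r_k$. At the end it may name an estimate of $\bar y$. It knows the parameters of the class, and its computations are unrestricted.

The *best guarantee* for a measure of error is the infimum over methods of the supremum over the class. For the gap and the residual, a method is credited with the smallest value that occurs in its $N$ subproblems. The methods achieving our upper bounds use only quadratic subproblems and one arbitrary optimal pair from each.

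**3. Hiding the multiplier.** Fix $K>0$ and put $A=K+\bar r$. The *well* $(z,\beta)$ is the function

$$q_{z,\beta}(x)=K|x|^2-z\cdot x+\frac{\beta}{4A},\qquad x\in\mathbb R^m.\tag{3.1}$$

Its *level* under a price function $\pi$ is $4A\inf\{q_{z,\beta}(x)+\pi(u)\mid x\le u\}$, which is finite.

Suppose $\pi$ has curvature at most $r$, and let $\theta=A/(K+r)$. For any fixed $c\in\mathbb R^m$, we claim that

$$\text{level of }(z,\beta)=\beta-\theta|z-c|^2+\varphi(z),\quad\text{with $\varphi$ finite and concave.}\tag{3.2}$$

Indeed, write $\pi=r|\cdot|^2+\chi$ with $\chi$ concave. Substitute $x=\xi+z/(2(K+r))$ and $u=x+w$, where $w\ge0$. Then

$$K|x|^2-z\cdot x+\pi(u)+\frac{|z|^2}{4(K+r)}=(K+r)|\xi|^2+2r\,w\cdot x+r|w|^2+\chi(x+w).$$

For fixed $(\xi,w)$ the right side is concave in $z$. Taking the infimum gives (3.2) with $c=0$. A change of $c$ alters $\varphi$ by an affine function.

Let $h$ be the pointwise minimum of finitely many wells, and consider the problem of minimizing $h(x)$ subject to $x\le0$. The optimal pairs of a subproblem are those of the wells of least level. Every other well lies strictly above $h$ near the optimal points. Consequently, *wells whose level exceeds the least level have no effect on the report*.

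Call a finite family of wells *admissible* if it contains a *true well* $(\bar y,0)$, where $\bar y$ has positive components and $|\bar y-\hat y|\le D$, and if its other members satisfy

$$z\ge0,\qquad\beta>0,\qquad\beta\ge|z-\bar y|^2.\tag{3.3}$$

THEOREM 1. *Let $h$ be the minimum of an admissible family, and let finitely many price functions be given. There is a $C^\infty$ function $f_0$ such that the problem*

$$\text{minimize } f_0(x)\ \text{ subject to } x\in\mathbb R^m,\ x\le0\tag{3.4}$$

*belongs to $\mathcal P_K$, with multiplier $\bar y$ and optimal value $0$, and gives the same reports as $h$ for these price functions. It satisfies all the hypotheses of* [17, Thm. 6], *with strict complementarity.*

*Suppose further that $(x,u)$ is optimal for one of the given price functions, of curvature at most $r$ with $r\ge\bar r$, and that $h(x)=q_{z,\beta}(x)$ for a well of the family. Then*

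$$|u|\ge|x|\ge\frac{|z-\bar y|}{2(K+r)}.\tag{3.5}$$

*Proof.* Let $\bar\pi(u)=\bar y\cdot u+\bar r|u|^2$. For a well of the family, put $Z=z-\bar y$ and $w=(K\bar y+\bar rz)/A\ge0$. If $x\le u$, adding the nonpositive term $w\cdot(x-u)$ gives

$$q_{z,\beta}(x)+\bar\pi(u)\ge K\Big(|x|^2-\frac{Z\cdot x}{A}\Big)+\bar r\Big(|u|^2-\frac{Z\cdot u}{A}\Big)+\frac\beta{4A}\ge\frac{\beta-|Z|^2}{4A}\ge0.$$

Thus $(0,0)$ is optimal for $\bar\pi$, with value $0$. Add $\bar\pi$ to the given price functions.

For each of these, let $\pi^\uparrow(x)=\inf_{w\ge0}\pi(x+w)$. This function obeys the same curvature bound as $\pi$, and $h+\pi^\uparrow$ is continuous and coercive. Write $h=K|\cdot|^2+\ell$, where $\ell$ is concave and piecewise affine, and let $\Sigma$ be the closed set on which $\ell$ is not differentiable. By §2, no minimizer of $h+\pi^\uparrow$ lies in $\Sigma$. Hence there is an $\eta>0$ such that each of the functions $h+\pi^\uparrow$ exceeds its minimum by at least $\eta$ at all points within distance $\eta$ of $\Sigma$.

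Convolve $\ell$ with a smooth even probability density supported in a ball of radius $\eta'$, and add $K|\cdot|^2$ to obtain $f_0$. This changes $h$ only within distance $\eta'$ of $\Sigma$, and uniformly by $O(\eta')$. For small $\eta'$ all the reports are therefore unchanged.

The report for $\bar\pi$ gives (1.3) with $p(0)=0$. The function $f_0$ has curvature at most $K$, and hence so does $p(u)=\inf_{w\ge0}f_0(u-w)$. Since $f_0$ grows quadratically, the problem belongs to $\mathcal P_K$ and satisfies the quadratic growth condition of [17].

If $x\le0$ and $x\ne0$, taking $u=tx$ with small $t>0$ gives $f_0(x)\ge-\bar\pi(tx)>0$. So $0$ is the unique solution, and by coercivity every asymptotically minimizing sequence converges to it. Near $0$ the function $f_0$ equals the true well. Thus $\nabla f_0(0)=-\bar y$ and $\nabla^2f_0(0)=2KI$, which give the sufficiency conditions with strict complementarity.

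It remains to prove (3.5). The point $x$ minimizes $q_{z,\beta}$ subject to $x\le u$, so $x_i=\min\{u_i,z_i/(2K)\}$. As $z\ge0$, this gives $|x|\le|u|$. Next, $x$ minimizes $G=q_{z,\beta}+\pi^\uparrow$, and $G(x)$ is the optimal value of the subproblem. By (2.1), for all $\xi$,

$$G(x)\le(q_{\bar y,0}+\pi^\uparrow)(x+\xi)\le G(x)+(K+r)|\xi|^2+Z\cdot(x+\xi)-\frac\beta{4A}.$$

Take $\xi=-Z/(2(K+r))$, and use $\beta\ge|Z|^2$ and $A\le K+r$. We obtain $Z\cdot x\ge|Z|^2/(2(K+r))$, and (3.5) follows. ∎

We now arrange for the true well never to be seen. Let $m>N$, and let numbers $a_1,\dots,a_{N+1}\ge0$ with $\sum a_k^2=D^2$ be given, together with $s_1,\dots,s_N>0$. Put $s_{N+1}=a_{N+1}$. For an orthonormal system $e_1,\dots,e_{N+1}$, define

$$c_k=\hat y+\sum_{i<k}a_ie_i,\qquad z_k=c_k+s_ke_k,\qquad\bar y=z_{N+1}.\tag{3.6}$$

The numbers $\rho_k=|z_k-\hat y|^2$ and $\beta_k=|z_k-\bar y|^2$ do not depend on the system. In particular $\rho_{N+1}=D^2$ and $\beta_{N+1}=0$.

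THEOREM 2. *Let $r_k>\bar r$ and $\theta_k=A/(K+r_k)$, and suppose that*

$$\rho_k>\rho_j\quad\text{and}\quad\beta_k-\theta_k\rho_k<\beta_j-\theta_k\rho_j\qquad\text{for }1\le k<j\le N+1.\tag{3.7}$$

*Let all components of $\hat y$ exceed $\sqrt{\rho_1}$. For every method with caps $r_1,\dots,r_N$, one can choose $e_1,\dots,e_N$ so that, for each choice of $e_{N+1}$, there is a problem as in Theorem 1, built from the wells $(z_j,\beta_j)$, with the following properties.*

(a) *The $N$ reports received by the method do not depend on $e_{N+1}$.*

(b) *The $k$th subproblem has gap at least $(\theta_k(\rho_k-D^2)-\beta_k)/(4A)$.*

(c) *Its residuals are at least $\min_{j\le k}\sqrt{\beta_j}/(2(K+r_k))$.*

*Proof.* The wells form an admissible family for every orthonormal system. Suppose $e_1,\dots,e_{k-1}$ have been chosen and the method selects $\pi_k$. Let $\varphi$ be the function in (3.2) for $\pi_k$, with $r=r_k$ and $c=\hat y$. Let $E$ be the orthogonal complement of $e_1,\dots,e_{k-1}$. Choose $e_k$ to minimize $\varphi(c_k+s_ke)$ over the unit vectors $e\in E$. Give the method the report for the first $k$ wells, which are now determined.

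However the system is completed, each $z_j$ with $j>k$ lies in $c_k+E$ and satisfies

$$|z_j-c_k|^2=\rho_j-|c_k-\hat y|^2<s_k^2.$$

A concave function on a ball attains its minimum on the boundary, so $\varphi(z_j)\ge\varphi(z_k)$. The level of well $j$ therefore exceeds that of well $k$ by at least

$$(\beta_j-\theta_k\rho_j)-(\beta_k-\theta_k\rho_k)>0.\tag{3.8}$$

Hence the report is correct for the whole family.

After $N$ steps, apply Theorem 1 to $\pi_1,\dots,\pi_N$. Being deterministic, the method makes the same selections on the resulting smooth problem. This proves (a), and (c) follows from (3.5). The true well has level at most $4A\pi_k(0)$, so (3.8) with $j=N+1$ gives (b). ∎

**4. The best linear rate.** In this section all caps equal one number $r>\bar r$, and

$$\delta=r-\bar r,\qquad\kappa=\frac{K+r}{\delta},\qquad\theta=\frac{K+\bar r}{K+r}=1-\frac1\kappa.$$

Consider the iteration

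$$y^1=\hat y,\qquad y^{k+1}=y^k+2(r-\bar r)u^k,\tag{4.1}$$

where $(x^k,u^k)$ is any optimal pair of the quadratic subproblem $(y^k,r)$. For $\bar r=0$ this is the Hestenes–Powell method.

THEOREM 3. *On every problem in $\mathcal P_K$, iteration* (4.1) *satisfies $|y^{k+1}-\bar y|\le\theta|y^k-\bar y|$. If $m>N$, the best guarantee on $\mathcal P_K$ for the multiplier error after $N$ subproblems with caps $r$ is exactly $\theta^ND$.*

*Proof.* We may assume $p(0)=0$. Write $y=y^k$, $u=u^k$, $\Delta=y-\bar y$ and $M=K+r=A+\delta$. By (1.3) and (2.1), the function $p(v)+\bar y\cdot v+\bar r|v|^2$ lies between $0$ and $A|v|^2$. Hence $G(v)=p(v)+y\cdot v+r|v|^2$ satisfies

$$\Delta\cdot v+\delta|v|^2\le G(v)\le\Delta\cdot v+M|v|^2.\tag{4.2}$$

Taking minima, we see that the gap $\Gamma=-G(u)$ satisfies

$$\frac{|\Delta|^2}{4M}\le\Gamma\le\frac{|\Delta|^2}{4\delta}.\tag{4.3}$$

Now apply (2.1) to $G$ at $u$. Together with (4.2) and (4.3), this yields

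$$\Delta\cdot v+\delta|v|^2\le-\frac{|\Delta|^2}{4M}+M|v-u|^2\quad\text{for all }v.$$

At $v=(\Delta+2Mu)/(2A)$ the inequality becomes $|\Delta+2Mu|^2\le4AM|u|^2-\theta|\Delta|^2$. Since $1-\theta=\delta/M$, it follows that

$$|\Delta+2\delta u|^2=\theta|\Delta|^2+(1-\theta)|\Delta+2Mu|^2-4A\delta|u|^2\le\theta^2|\Delta|^2.$$

This proves the first assertion, and $y^{N+1}$ has error at most $\theta^ND$.

For the lower bound, take any $\vartheta\in(0,\theta)$ and put $D_k=\vartheta^kD$. In (3.6) choose

$$a_k=\sqrt{1-\vartheta^2}\,D_{k-1},\quad s_k=\frac{a_k}{1-\vartheta}\quad(k\le N),\qquad a_{N+1}=D_N.$$

Then $\sum_{i\ge k}a_i^2=D_{k-1}^2$. For $k\le N$ we find

$$\rho_k=D^2-D_{k-1}^2+s_k^2=D^2+\frac{2\vartheta}{1-\vartheta}D_{k-1}^2,\qquad\beta_k=(s_k-a_k)^2+D_k^2=\frac{2\vartheta^2}{1-\vartheta}D_{k-1}^2.\tag{4.4}$$

Thus $\rho_j$ is strictly decreasing, and $\beta_j=\vartheta(\rho_j-D^2)$ for all $j\le N+1$. Consequently

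$$\beta_j-\theta\rho_j=-\vartheta D^2-(\theta-\vartheta)\rho_j$$

is strictly increasing, and (3.7) holds. Theorem 2 supplies two problems, with multipliers $c_{N+1}\pm D_Ne_{N+1}$, on which the method receives the same reports. On one of them its error is at least $D_N=\vartheta^ND$. Let $\vartheta\uparrow\theta$. ∎

COROLLARY 3.1. *If $m>N$, the best guarantee on $\mathcal P_K$ for the residual, with caps $r$, lies between $\theta^ND/(2(K+r))$ and $\theta^{N-1}D/\delta$.*

*Proof.* By (4.4), $\beta_j\ge D_N^2$ for $j\le N$, so Theorem 2(c) gives the lower bound. For iteration (4.1), inequality (2.2) gives $|u^N|\le|y^N-\bar y|/\delta$. ∎

Some condition on $m$ is needed in Theorem 3, because cutting plane methods are faster when the constraints are few. The next theorem shows that, up to a constant factor, they provide the only improvement at high accuracy.

THEOREM 4. *Let $m\ge1$, $\kappa\ge40$ and $0<\varepsilon\le D/\kappa$. The least number of subproblems with caps $r$ that suffices to guarantee multiplier error at most $\varepsilon$ on $\mathcal P_K$ lies between two positive absolute constants times*

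$$\min\{m,\kappa\}\log(D/\varepsilon).$$

*Proof.* By Theorem 3, $\lceil\kappa\log(D/\varepsilon)\rceil$ subproblems suffice.

Alternatively, apply the center of gravity method [13] to $g(\cdot,r)$, starting from the ball of radius $2D$ about $\hat y$. The vector $u$ from the subproblem $(y,r)$ is a supergradient at $y$, and it vanishes only if $y=\bar y$. A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume [7]. After $O(m\log(2\sqrt\kappa D/\varepsilon))$ steps, some point within $\varepsilon/\sqrt\kappa$ of $\bar y$ has therefore been cut off. By (4.3), the best query then has gap at most $\varepsilon^2/(4\delta\kappa)$, and so it lies within $\varepsilon$ of $\bar y$. This proves the upper bound.

For the lower bound, put $d=\min\{m,\lfloor\kappa/40\rfloor\}$ and $J=\lceil N/d\rceil$. Adding subproblems if necessary, divide the run into $J$ rounds of $d$ steps. All vectors $c$, $z$ and $\bar y$ below agree with $\hat y$ outside the first $d$ coordinates. We take the components of $\hat y$ so large that all these vectors are positive.

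Let $a_j=9D/(10^j\sqrt d)$ and $c_1=\hat y$. In round $j$ we shall choose signed coordinate vectors $e_1,\dots,e_d$, one on each of the first $d$ axes, and set $c_{j+1}=c_j+a_j(e_1+\dots+e_d)$. At the end we set

$$\bar y=c_{J+1}\pm a_{J+1}\mathbf 1,\tag{4.5}$$

where $\mathbf 1$ is the sum of the first $d$ coordinate vectors. Then $|\bar y-\hat y|\le D$.

Fix a round, and write $c=c_j$, $a=a_j$ and $s=20da$. Whatever the later choices,

$$\tfrac89a\le(\bar y-c)\cdot e_l\le\tfrac{10}9a\quad(l=1,\dots,d),\qquad|\bar y-c|^2\le0.07\,sa.\tag{4.6}$$

Fix numbers $1.7>\alpha_1>\dots>\alpha_d>1.6$. At step $l$ of the round, let $\varphi$ be the function in (3.2) for the current price function and this $c$. Choose $e_l$ to minimize $\varphi(c+se)$ among the signed coordinate vectors $e$ on the axes not yet used in the round. Introduce the two wells

$$(c+se_l,\ s^2-\alpha_l\,sa)\qquad\text{and}\qquad(c-se_l,\ s^2+2.3\,sa).$$

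By (4.6), both satisfy (3.3). Give the method the report for all wells introduced so far, and let $\mu$ be their least level. We must check that every other well has level above $\mu$.

A well introduced later in the same round is at the same distance from $c$ as the well at $c+se_l$. It has a larger $\beta$ and no smaller a value of $\varphi$. Its level therefore exceeds $\mu$.

Now let $(z,\beta)$ be the true well or a well of a later round. Then

$$\|z-c\|_1\le\tfrac1{10}s+\tfrac{10}9da\le\tfrac16s.$$

So $z$ is a convex combination of the $2d$ vertices $c\pm se_i$, with total weight at least $5/6$ on the pair $c\pm se_l$. We have $(1-\theta)s^2=s^2/\kappa\le0.5\,sa$. By (3.2) and the choice of $e_l$, it follows that $\varphi\ge\mu+1.1\,sa$ at the vertices with $i\ge l$, and $\varphi\ge\mu-2.8\,sa$ at those with $i<l$. Concavity gives

$$\varphi(z)\ge\mu+\big(\tfrac56(1.1)-\tfrac16(2.8)\big)sa=\mu+0.45\,sa.$$

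On the other hand,

$$\beta-\theta|z-c|^2\ge|z-\bar y|^2-|z-c|^2\ge-2(z-c)\cdot(\bar y-c)\ge-\tfrac{10}{27}sa.$$

Since $0.45>10/27$, the level of $(z,\beta)$ exceeds $\mu$.

All reports are thus correct for both signs in (4.5), and Theorem 1 applies. On one of the two problems the error is at least $a_{J+1}\sqrt d=0.9\cdot10^{-J}D$. To guarantee error $\varepsilon$, a method therefore needs

$$N\ge d\log_{10}(0.09D/\varepsilon)\ge\tfrac d3\log_{10}(D/\varepsilon),$$

where we used $D/\varepsilon\ge40$. Finally, $d\ge\min\{m,\kappa\}/80$. ∎

**5. Stability of degree 2 alone.** We turn to the full class $\mathcal P$ and allow prescribed caps $\bar r<r_1\le\dots\le r_N$. Put $\delta_k=r_k-\bar r$. For $\lambda\in\mathbb R^N$, define

$$\Lambda_k=\sum_{i\le k}\lambda_i,\qquad Q_k=\sum_{i\le k}\lambda_i^2,\qquad\Phi_k=2\delta_k\Lambda_k-Q_k.$$

The set $C=\{\lambda\mid\Phi_k\ge0\text{ for }k=1,\dots,N\}$ is compact and convex. Let

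$$U=\max_{\lambda\in C}2\Lambda_N,\qquad W=\max_{\lambda\in C}\Phi_N.\tag{5.1}$$

Each $\lambda\in C$ with positive components defines a method. Start from $y^0=v^0=\hat y$ and $\Lambda_0=0$, and set

$$y^k=\frac{\Lambda_{k-1}y^{k-1}+\lambda_kv^{k-1}}{\Lambda_k},\qquad v^k=v^{k-1}+\lambda_ku^k.\tag{5.2}$$

Here $u^k$ comes from the quadratic subproblem $(y^k,\bar r+d_k)$, where

$$d_k=\frac{Q_k}{2\Lambda_k}\quad(k<N),\qquad d_N=\delta_N.\tag{5.3}$$

The caps are respected because $\lambda\in C$. The averaging in (5.2) is of the kind used in [15] and [6]. The increase of the penalty at the last step plays the part of the shift by $\delta$ in [17, Thm. 3].

THEOREM 5. *Let $m>N$ and $\bar r<r_1\le\dots\le r_N$. The best guarantees on $\mathcal P$ are exactly $D^2/U$ for the gap and $D/\sqrt W$ for the residual. Each is attained at the last subproblem of* (5.2)–(5.3), *with $\lambda$ a maximizer in the corresponding part of* (5.1).

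*Proof.* We treat both cases together. Let $(\varepsilon_1,\varepsilon_2)$ be $(1,0)$ or $(0,1)$, and let $\lambda$ maximize $2\varepsilon_1\Lambda_N+\varepsilon_2\Phi_N$ over $C$, with value $V$. Thus $V$ is $U$ or $W$.

The vector $(\delta_1,\dots,\delta_1)$ satisfies the constraints strictly. By the Kuhn–Tucker theorem there are numbers $\nu_k\ge0$, with $\nu_N\ge\varepsilon_2$, such that $\lambda$ maximizes over all of $\mathbb R^N$, with the same value $V$, the function

$$2\varepsilon_1\Lambda_N+\sum_k\nu_k\Phi_k=\sum_i(2b_i\lambda_i-\sigma_i\lambda_i^2),$$

where

$$b_i=\varepsilon_1+\sum_{k\ge i}\nu_k\delta_k,\qquad\sigma_i=\sum_{k\ge i}\nu_k.\tag{5.4}$$

In both cases $b_i>0$, and finiteness of the maximum forces $\sigma_i>0$. Hence

$$\lambda_i=b_i/\sigma_i>0,\qquad V=\sum_ib_i^2/\sigma_i.\tag{5.5}$$

In particular, the method is well defined.

To prove the upper bounds, let $\Gamma_k$ be the gap of its $k$th subproblem. By (2.2),

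$$(\bar y-y^k)\cdot u^k\ge\Gamma_k+d_k|u^k|^2.\tag{5.6}$$

For $k\ge2$, using $u^k$ as a trial point in (1.2) for the preceding subproblem gives

$$(y^k-y^{k-1})\cdot u^k\le\Gamma_{k-1}-\Gamma_k-(d_k-d_{k-1})|u^k|^2.\tag{5.7}$$

By (5.2), $\lambda_k(v^{k-1}-y^k)=\Lambda_{k-1}(y^k-y^{k-1})$. Therefore

$$|v^k-\bar y|^2-|v^{k-1}-\bar y|^2=-2\lambda_k(\bar y-y^k)\cdot u^k+2\Lambda_{k-1}(y^k-y^{k-1})\cdot u^k+\lambda_k^2|u^k|^2.$$

By (5.6) and (5.7), the right side is at most

$$2\Lambda_{k-1}\Gamma_{k-1}-2\Lambda_k\Gamma_k-\big(2\Lambda_kd_k-2\Lambda_{k-1}d_{k-1}-\lambda_k^2\big)|u^k|^2,$$

where terms containing $\Lambda_0$ are zero. By (5.3), the coefficient in parentheses vanishes for $k<N$ and equals $\Phi_N$ for $k=N$. Summation yields

$$|v^N-\bar y|^2+2\Lambda_N\Gamma_N+\Phi_N|u^N|^2\le D^2.\tag{5.8}$$

All terms on the left are nonnegative, so both upper bounds follow.

For the lower bounds, take $\eta>0$. In (5.4) replace each $\nu_k$ by $\nu_k+\eta$, and then add $(N+1-i)\eta$ to $b_i$. Since the $\delta_k$ are nondecreasing, the new numbers satisfy

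$$\sigma_1>\dots>\sigma_N>\varepsilon_2,\qquad b_k-\delta_k\sigma_k>\varepsilon_1,\qquad b_k-\delta_k\sigma_k>b_j-\delta_k\sigma_j\quad(k<j\le N).\tag{5.9}$$

By (5.5), $V_\eta=\sum b_i^2/\sigma_i$ tends to $V$ as $\eta\downarrow0$. Multiply all $b_i$ and $\sigma_i$ by $t=D^2/V_\eta$. Then $\sum b_i^2/\sigma_i=D^2$, and (5.9) holds with $t\varepsilon_1,t\varepsilon_2$ in place of $\varepsilon_1,\varepsilon_2$.

In (3.6), choose

$$a_k=b_k/\sqrt{\sigma_k},\quad s_k=2K\sqrt{\sigma_k}\quad(k\le N),\qquad a_{N+1}=0,$$

and put $b_{N+1}=\sigma_{N+1}=0$. As $K\to\infty$, we have for all $j\le N+1$

$$\rho_j=4K^2\sigma_j+O(1),\qquad\beta_j=\rho_j-4Kb_j+O(1).$$

Since $1-\theta_k=\delta_k/(K+r_k)$, it follows that

$$\frac{\beta_j-\theta_k\rho_j}{4A}\to\delta_k\sigma_j-b_j,\qquad\frac{\beta_j}{4(K+r_k)^2}\to\sigma_j.$$

Thus (3.7) holds for large $K$. For any method, Theorem 2 then gives a problem on which every gap exceeds $t\varepsilon_1$ and every squared residual exceeds $t\varepsilon_2$. Let $\eta\downarrow0$, so that $t\to D^2/V$. ∎

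COROLLARY 5.1. *If $m>N$ and all caps equal $\bar r+\delta$, the best guarantees on $\mathcal P$ are $D^2/(4\delta N)$ for the gap and $D/(\delta\sqrt N)$ for the residual.*

*Proof.* On $C$ we have $\Lambda_N^2/N\le Q_N\le2\delta\Lambda_N$. Hence $U=4\delta N$, attained at $\lambda_i\equiv2\delta$. Also $\Phi_N=\sum\lambda_i(2\delta-\lambda_i)$, so $W=N\delta^2$, attained at $\lambda_i\equiv\delta$. ∎

For the residual, this optimal method uses half of the permitted excess penalty in the first $N-1$ subproblems and all of it in the last.

One can also fix the total excess penalty $B=\sum\delta_k$ and ask how to distribute it. A single subproblem gives gap $D^2/(4B)$ and residual $D/B$. By Corollary 5.1, equal shares leave the gap unchanged and make the residual worse. Unequal shares give a logarithmic gain.

COROLLARY 5.2. *Let $m>N$, $H_N=\sum_{i\le N}1/i$ and $J=\lfloor\log_2(N+1)\rfloor$. Every prescribed sequence $0<\delta_1\le\dots\le\delta_N$ with sum at most $B$ has*

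$$U\le4H_NB,\qquad W\le4H_NB^2,$$

*and some such sequence has $U\ge JB/9$ and $W\ge JB^2/18$. Over these sequences, the best guarantees on $\mathcal P$ for the gap and the residual are therefore of the orders*

$$\frac{D^2}{B\log(N+1)}\qquad\text{and}\qquad\frac{D}{B\sqrt{\log(N+1)}}.$$

*Proof.* The maximizers in (5.1) are positive by (5.5). For positive $\lambda\in C$ we have $\delta_k\ge Q_k/(2\Lambda_N)$. The Cauchy–Schwarz inequality then gives

$$B\ge\frac1{2\Lambda_N}\sum_i(N+1-i)\lambda_i^2\ge\frac{\Lambda_N}{2H_N}.$$

Since $\Phi_N\le2B\Lambda_N$, both upper estimates follow.

For the converse, divide the indices into $J$ consecutive blocks. Block $l\ge2$ has length $n_l=2^{J-l}$, and the first block has the remaining length $n_1\ge2^{J-1}$. Put $\lambda_i=(2l-1)/n_l$ on block $l$. At the end of that block,

$$\Lambda_k=l^2,\qquad Q_k\le2(2l-1)^2/n_l.$$

The numbers $\gamma_k=Q_k/(2\Lambda_k)$ are nondecreasing, because the $\lambda_i$ are. They equal $1/(2n_1)$ on the first block. On block $l\ge2$ they are at most $(2l-1)^2/(n_l(l-1)^2)\le9/n_l$. Hence $\sum\gamma_k\le9J$.

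Multiply $\lambda$ by $B/(18J)$, so that $\sum\gamma_k\le B/2$ and $2\Lambda_N=JB/9$. Take $\delta_k=\gamma_k$ for $k<N$ and $\delta_N=\gamma_N+B/2$. Then $\lambda\in C$ and $\Phi_N=B\Lambda_N=JB^2/18$. ∎

*Remark.* The lower bounds use an estimate $\hat y$ with large components, solely to satisfy the sign conditions on an admissible family. For equality constraints one replaces $u\ge f(x)$ by $u=f(x)$ and $\pi^\uparrow$ by $\pi$. The sign conditions then disappear, and the proofs of Theorems 3–5 apply with any $\hat y$, including $\hat y=0$. The residual is then the constraint violation $|f(x)|$.

*Remark.* The hard problems depend on the method and on $N$, and so does the neighborhood of the solution on which they are quadratic. There is thus no conflict with the local superlinear convergence of Newton-type multiplier updates. We have not treated randomized methods, or caps that are themselves chosen adaptively under a bound on their sum.
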